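# A Sharp Threshold for Missing Feedback in Mitigation Contribution Allocation on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

A platform that pays influencers to counter misinformation must decide who deserves the credit. Wang et al. formalize this as *mitigation contribution allocation* (MCA) and solve it with VG-Sampling, an exact cascade sampler that needs the record of every user. We determine how far this requirement can be relaxed. Suppose that in-degrees are at most $a$ and out-degrees at most $b$, for constants $a,b\ge2$, and that each user's record is withheld independently with probability $q$. Let $q_c$ solve
$$q\sqrt{ab}+\sqrt{q(a-1)(b-1)}=1,$$
so that $q_c=1/d^2$ when $a=b=d$. For fixed $q<q_c$, with high probability over the missing users, every feasible observation admits exact sampling and additive approximation of all contributions in polynomial time. For fixed rational $q\in(q_c,1)$, neither is possible unless NP = RP. It is then hard even to tell which of two influencers earned almost all the credit. The lower bound is worst-case over networks and over feasible observations, which may depend on the set of missing users. It holds with inverse in-degree probabilities and fair tie-breaking.

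CCS Concepts: • **Theory of computation → Social networks; Problems, reductions and completeness**.

Additional Key Words and Phrases: Misinformation Mitigation; Partial Observation; Computational Threshold

## 1 Introduction

Online platforms recruit influencers to spread the truth in competition with misinformation. Wang et al. [1] propose to pay each influencer an expected Shapley value, conditioned on the result of the campaign. Since edge-level logs are protected, they condition on node-level feedback: which campaign each user shared, and when. Their key finding is that this feedback makes the incoming edges of different users independent. It yields the exact sampler VG-Sampling and the estimator VG-App.

However, privacy settings hide users as well as edges, and the factorization in [1] can fail once two records are missing. We ask what fraction of missing records *any* efficient replacement for VG-Sampling can tolerate. In our model, users become private independently at rate $q$, and campaigns take place afterwards. As in [1], the algorithm must handle every result that can occur.

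**Challenges.** Locating the exact rate raises two difficulties.

- *Challenge I: Going beyond small clusters.* Each private user interacts with up to $ab$ further users, so the usual argument that interacting clusters are small requires $q<1/(ab)$. This is not the right threshold when $a\ne b$. Moreover, a missing timestamp has unboundedly many possible values, so logarithmic treewidth alone gives only quasi-polynomial time.
- *Challenge II: Encoding a hard problem just above the threshold.* The network is fixed before the private users are drawn. The reduction must exploit every kind of dependence among them, without creating unintended routes for either campaign.

**Our solution.** Both bounds come from one object. Call an undirected path *open* if the tail of each of its edges is private. We show that open paths proliferate at rate at most
$$\lambda(q)=q\sqrt{ab}+\sqrt{q(a-1)(b-1)}.\tag{1}$$
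If $\lambda(q)<1$, all open paths are short, and the missing records can be sampled by dynamic programming over activating neighbors. If $\lambda(q)>1$, random layered networks contain many long open paths. The competition between the two campaigns turns each such path into a logical implication.

**Contributions.** Fix $a,b\ge 2$, and let $q_c$ be the solution of $\lambda(q)=1$.

- For fixed $q<q_c$, we extend VG-Sampling to missing records. The sampler is exact and runs in polynomial time, with high probability over the private users (Theorem 3.5).
- For fixed rational $q\in(q_c,1)$, we show that no polynomial-time algorithm handles every feasible observation, unless NP = RP. This applies to finding one consistent cascade, and to estimating contributions within a constant factor or a small linear additive error (Theorem 4.1).

By Cauchy–Schwarz, $q_c\ge1/(ab)$, with equality exactly when $a=b$. For degree bounds $a=b=40$, the threshold is one user in 1,600.

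**Roadmap.** Section 2 defines the problem. Section 3 presents the sampler, and Section 4 proves the lower bound. Section 5 discusses earlier work, and Section 6 concludes.

Table 1. Frequently used notations

| Notation | Description |
|---|---|
| $a,b$ | bounds on in-degree and out-degree |
| $H,q$ | the private nodes, the privacy rate |
| $x_v,\mathcal O$ | the state of node $v$, the partial observation |
| $\mu(s)$ | the expected contribution of seed $s$ given $\mathcal O$ |
| $G_H$ | the undirected graph formed by edges with a private tail |

## 2 Preliminaries

An *$(a,b)$-network* is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges, in-degrees at most $a$ and out-degrees at most $b$. Constants in asymptotic notation may depend on $a$, $b$ and $q$.

### 2.1 Diffusion and Contribution

We use the competitive independent cascade model [2] in the form of [1]. Disjoint seed sets $S_M$ and $S_T$ start the misinformation campaign $M$ and the truth campaign $T$ at time 0. A node $u$ activated at time $t$ delivers its campaign to each inactive out-neighbor $v$ at time $t+1$, independently with probability $p(u,v)$. A node adopts the first campaign it receives. If both arrive together, it adopts $T$ with probability $p_T^v$.

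We call the adopted campaign the node's *color*. The *state* $x_v$ is either "inactive" or a pair (color, time). The *cascade* $\omega$ consists of all states and the *live* edges, along which deliveries succeeded.

Let $R_\omega$ be the set of non-seed nodes reachable from $S_M$ along live edges. Let $M_\omega(v)$ be the set of truth seeds with a live path to $v$ on which every node before $v$ has color $T$. Fix rewards $0\le\Lambda<\Delta$. The reward $\rho_\omega^v$ is $\Delta$ if $v$ has color $T$, $\Lambda$ if $v$ adopted $M$ in a tie, and 0 otherwise. The mitigation contribution of $s\in S_T$ is
$$\sigma_\omega(s)=\sum_{v\in R_\omega:\ s\in M_\omega(v)}\frac{\rho_\omega^v}{|M_\omega(v)|}\ \in[0,\Delta n].$$

We use one result of [1].

**Fact 2.1** ([1, Lemmas 3.4 and 3.5]). *Given feasible states for all nodes, VG-Sampling draws a cascade from the exact conditional distribution and computes every $\sigma_\omega(s)$ in polynomial time.*

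Exact sampling assumes, as in [1], that biased coins can be tossed exactly.

### 2.2 Problem Definition

Each node joins the *private* set $H$ independently with probability $q$. The other nodes are *public*. The seeds are always known. A *partial observation* $\mathcal O$ lists the states of the public nodes, and is *feasible* if it has positive probability. A cascade is *valid* if it has positive probability and agrees with $\mathcal O$.

**Problem statement.** Given the network, its probabilities, the seeds, $H$, and a feasible $\mathcal O$, estimate $\mu(s)=\mathbb E[\sigma_\omega(s)\mid\mathcal O]$ for every $s\in S_T$. The case $q=0$ is MCA.

**Definition 2.2 (Tolerance).** A randomized polynomial-time algorithm *tolerates rate $q$* for a task if there is a constant $c>0$ with the following property. For every $(a,b)$-network with given probabilities and seeds, with probability at least $c$ over $H$, the algorithm succeeds with probability at least $2/3$ on each feasible $\mathcal O$.

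*Example 2.3.* Two private nodes each have an $M$-seed and a $T$-seed as in-neighbors. They are the only in-neighbors of two public nodes, one observed with color $T$ and one with color $M$. The private nodes must then have opposite colors, and both arrangements are possible. Their incoming edges are therefore dependent.

## 3 Sampling below the Threshold

### 3.1 Motivation and General Idea

By Fact 2.1, it suffices to sample the missing states. Their law has a standard product form.

**Lemma 3.1.** *For every state vector $\mathbf x$ with the given seeds, $\Pr[\mathbf x]=\prod_v\psi_v(\mathbf x)$. Here $\psi_v$ is computable in polynomial time and depends only on the states of $v$ and its in-neighbors.*

*Proof.* Give each non-seed node $v$ the coins of its incoming edges and its tie-breaking coin. These coins determine the state of $v$ from the states of its in-neighbors. Let $\psi_v(\mathbf x)$ be the probability that they produce $x_v$ from the in-neighbor states in $\mathbf x$, and put $\psi_v=1$ for seeds. By induction on time, the diffusion produces $\mathbf x$ exactly when this happens at every node. Different nodes use independent coins. □

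Let $G_H$ be the undirected graph on $V$ formed by the edges with a private tail. Its simple paths are the open paths. For $U\subseteq V$, let $A(U)$ be the set of private nodes that reach $U$ by a directed path, possibly of length zero, all of whose edges have private tails.

Every private in-neighbor of a node in $A(U)$ also lies in $A(U)$. We can therefore describe the states on $A(U)$ without guessing timestamps. Each active node points to an in-neighbor that activated it, and following the pointers to a public node reveals its color and time.

### 3.2 Detailed Implementation

We treat seeds as public, which only shrinks $G_H$ and the sets $A(U)$.

**Algorithm 1: Partial-Sampling**

1. Build a depth-first search (DFS) forest of $G_H$. Let $P_v$ be the path from the root to $v$, and let $B_v=A(P_v)$.
2. For each $v$, enumerate all ways for each node of $B_v$ to be inactive or to point to an in-neighbor. Keep those in which every pointer chain ends at an active public node. Each pointing node gets that node's color, and that node's time plus the chain length. Let $\mathcal L_v$ be the resulting set of state assignments to $B_v$.
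3. From the leaves upward, compute for every $\mathbf y\in\mathcal L_v$
$$Z_v(\mathbf y)=\psi_v(\mathbf y,\mathcal O)\prod_{u\text{ DFS child of }v}\ \sum_{\mathbf y'\in\mathcal L_u\text{ extending }\mathbf y}Z_u(\mathbf y').$$
4. From the roots downward, draw at each $v$ an assignment in $\mathcal L_v$ that extends the one at its parent, with probability proportional to $Z_v$.
5. Run VG-Sampling on the completed states.

### 3.3 Theoretical Analysis

**Correctness.**

**Lemma 3.2.** *Algorithm 1 draws a cascade from the exact conditional distribution given $\mathcal O$. Its running time is polynomial in the input size and $\max_v(a+1)^{|B_v|}$.*

*Proof.* In a valid cascade, every active non-seed node has an in-neighbor of the same color that was activated one step earlier. Hence its state vector restricts to a member of $\mathcal L_v$ for every $v$. Also $|\mathcal L_v|\le(a+1)^{|B_v|}$, and the private arguments of $\psi_v$ lie in $A(\{v\})\subseteq B_v$.

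Fix a private node $u$. The set $D(u)=\{v:u\in A(\{v\})\}$ is connected in $G_H$, so one of its nodes is a DFS ancestor of all the others. Since $u\in B_v$ exactly when $P_v$ meets $D(u)$, the nodes $v$ with $u\in B_v$ form the subtree rooted at that ancestor.

Consequently, assignments that agree along the edges of the forest define a single global assignment. Steps 3 and 4 draw it with probability proportional to $\prod_v\psi_v$. Lemma 3.1 and Fact 2.1 finish the proof. □

**Time complexity.** An interior node of an undirected path is a *sink* if both path edges point into it, and a *source* if both point out of it. On an open path, every interior node other than a sink is private.

**Lemma 3.3.** *In every $(a,b)$-network, the expected number of open paths with $\ell$ edges is $O(m\lambda(q)^\ell)$.*

*Proof.* A path traverses each edge forward (F) or backward (B). For $\alpha,\beta\in\{\mathrm F,\mathrm B\}$, define an $E\times E$ matrix $K_{\alpha\beta}$. Its $(e,f)$ entry is 1 if $f\neq e$ and traversing $f$ in direction $\beta$ can follow traversing $e$ in direction $\alpha$. The other entries are 0.

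Up to permutations of rows and columns, $K_{\mathrm{FF}}$ is a direct sum of all-one blocks of size at most $a\times b$. Its spectral norm is thus at most $\sqrt{ab}$, as is that of its transpose $K_{\mathrm{BB}}$. The symmetric matrix $K_{\mathrm{FB}}$ joins distinct edges with a common head, so its norm is at most $a-1$. Likewise $\|K_{\mathrm{BF}}\|\le b-1$.

The number of paths with directions $\alpha_1,\dots,\alpha_\ell$ is therefore at most
$$\mathbf 1^\top K_{\alpha_1\alpha_2}\cdots K_{\alpha_{\ell-1}\alpha_\ell}\mathbf 1\le m\prod_{i<\ell}\|K_{\alpha_i\alpha_{i+1}}\|.$$
Every transition except FB requires a different node to be private. Summing over directions bounds the expectation by $m\,\mathbf 1^\top Q^{\ell-1}\mathbf 1$, where
$$Q=\begin{pmatrix}q\sqrt{ab}&a-1\\ q(b-1)&q\sqrt{ab}\end{pmatrix}.$$
This positive matrix has largest eigenvalue $\lambda(q)$. □

**Lemma 3.4.** *If $0<q<q_c$, then with probability at least $1-1/n$, every open path $P$ satisfies $|A(P)|=O(\log n)$.*

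*Proof.* By Lemma 3.3, there is $\ell=O(\log n)$ such that, with probability at least $1-1/(2n)$, every open path has at most $\ell$ nodes. Also $\lambda(1/a)\ge\sqrt{1/a}+\sqrt{1-1/a}\ge1$, so $aq<1$.

Fix a set $U$ of at most $\ell$ nodes. Search backward from $U$, revealing whether each new in-neighbor is private and continuing from those that are. If $|A(U)\setminus U|\ge t$, then at least $t$ of the first $a(\ell+t)$ revealed nodes are private. Since $aq<1$, Hoeffding's inequality bounds this probability by $e^{-\Omega(t)}$ once $t/\ell$ exceeds a constant.

Ignoring directions, $G$ has only $n^{O(1)}$ paths with at most $\ell$ nodes. A union bound over them, with a large enough $t=O(\log n)$, adds failure probability at most $1/(2n)$. □

**Theorem 3.5.** *Fix $a,b\ge2$ and $0<q<q_c$. For every $(a,b)$-network, the following holds with probability at least $1-1/n$ over $H$. For all probabilities, seeds and feasible observations, Algorithm 1 samples exactly in polynomial time. Moreover, all $\mu(s)$ can be estimated within additive error $\epsilon\Delta$, with probability $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

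*Proof.* Each $P_v$ is an open path, so Lemmas 3.2 and 3.4 give the first claim. For the second, average $O(n^2\epsilon^{-2}\log(n/\delta))$ samples and apply Hoeffding's inequality. □

**Remark.** The stopping rule of VG-App can also use this sampler, with range $[0,\Delta n]$. It then gives the relative guarantee of [1] for each seed with $\mu(s)>0$. As in [1], the sample size grows with $1/\mu(s)$ and need not be polynomial.

## 4 Hardness above the Threshold

**Theorem 4.1.** *Fix $a,b\ge2$ and a rational $q\in(q_c,1)$. Unless NP = RP, no algorithm tolerates rate $q$ for any of these tasks:*

1. *finding a valid cascade;*
2. *estimating all $\mu(s)$ within additive error $\Delta n/10$;*
3. *estimating all $\mu(s)$ within a fixed constant factor.*

*This holds for all $0\le\Lambda<\Delta$, even on acyclic networks with $|S_M|=1$, $|S_T|=2$, $p(u,v)=1/\mathrm{indeg}(v)$ and $p_T^v=1/2$.*

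### 4.1 Motivation and General Idea

Sources and sinks alternate along an open path. Suppose that both campaigns can reach every source, and that the observation forces the sinks to alternate in color. A source can then explain only one of its two neighboring sinks. If the last source explains the sink ahead of it, every earlier source must do the same. The path thus carries an implication over any distance.

Section 4.2 constructs gadgets, called cables, that contain many open paths. Section 4.3 assembles them into a network that depends only on the size of a formula. Section 4.4 writes the formula into the observation.

### 4.2 Cables

An *arch* of shape $(i,j)$ is a non-backtracking walk that takes $i\ge1$ edges backward and then $j\ge1$ edges forward. It is open if its $i+j-1$ interior nodes are private.

Consider a tree with in-degree $a$ and out-degree $b$. There, $a^{i-1}(b-1)b^{j-1}$ arches of this shape start along a given edge, and each can be continued along $a-1$ incoming edges of its last node. The expected number of continuations of open arches is thus
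$$(a-1)(b-1)\,a^{i-1}b^{j-1}q^{i+j-1}.$$
For a sequence of shapes with $\sum i=\sum j$, the product of these numbers equals the product of the symmetric weights
$$\theta_{ij}=(a-1)(b-1)\,q\,(q\sqrt{ab})^{i+j-2}.$$
The sum of all $\theta_{ij}$ is infinite if $q\sqrt{ab}\ge1$. Otherwise it is $(a-1)(b-1)q/(1-q\sqrt{ab})^2$, which exceeds 1 because $\lambda(q)>1$. Fix $J$ with $\theta=\sum_{i,j\le J}\theta_{ij}>1$.

Call a sequence of $2r$ shapes in $\{1,\dots,J\}^2$ *admissible* if the differences $j-i$ sum to zero and all their prefix sums are nonpositive. Let $\nu$ be the total weight of the admissible sequences.

A symmetric random walk with steps in $[-J,J]$ is at zero after $2r$ steps with probability at least $1/(2rJ+1)$, by Cauchy–Schwarz. Every zero-sum sequence has an admissible cyclic shift of the same weight. Hence
$$\nu\ge\frac{\theta^{2r}}{2r(2rJ+1)}.$$
Fix $r$ with $\nu>1$, and put $L=2rJ+1$.

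**Definition 4.2 (Cable).** A *cable* of width $w$ has levels $0,\dots,L$, with $wa^{L-\ell}b^\ell$ nodes on level $\ell$. Nodes on levels $\ell\geq1$ have $a$ in-stubs, and nodes on levels $\ell<L$ have $b$ out-stubs. The stubs between consecutive levels are paired uniformly at random. Level $L$ is the *bottom*, and one bottom node is the *root*.

A *block* is a non-backtracking walk from a bottom node that consists of $2r$ arches with an admissible sequence of shapes. It stays on levels $1,\dots,L$ and ends at the bottom.

Let $R=\lfloor0.9\log_\nu w\rfloor$. A *wire* is a simple open path that starts at a fixed in-stub of the root, consists of $R$ blocks, and has two private endpoints. It is *clean* if the cable nodes within undirected distance $2L$ of it induce a tree. A cable is *good* if clean wires end at $w^{0.7}$ or more different nodes.

**Lemma 4.3.** *For all large $w$, a cable is good with probability $\Omega(1)$.*

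*Proof.* We first show that, with probability $1-o(1)$, all wires are clean. Fix the shapes and stub choices of a walk of $R$ blocks. Exposing the walk and all edges incident to its distance-$2L$ neighborhood takes $O(R)$ pairings. Each reaches a previously seen node with probability $O(R/w)$. So the neighborhood fails to induce a tree with probability $O(R^2/w)$.

If the walk is simple, it is open with probability $q^h$, where $h$ counts the interior nodes of its arches. These probabilities sum to at most $\nu^R\le w^{0.9}$ over all choices. The expected number of unclean wires is thus $O(R^2w^{-0.1})=o(1)$.

Next we grow wires by a branching process. A *particle* is an unpaired in-stub of a bottom node. To process it, expose all blocks that start there, which takes $O(1)$ pairings. If a pairing reaches a previously seen node, declare a *collision*, stop, and discard the particle. Otherwise, its children are the other in-stubs at the last nodes of its open blocks. These stubs are still unpaired, since a block reaching such a node has used all its arches.

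Without a collision, the exposed nodes form a fixed tree with fresh privacy coins. We may therefore give each particle an independent ideal offspring count, which is bounded, has mean $\nu$, and is the true count when the particle is processed without a collision. A collision discards the current particle and consumes at most one other stub, so it destroys $O(1)$ children.

Let $\eta=(\nu-\nu^{0.8})/3$, and let $z\ge1/\eta$ be a large constant. Fix $g_0$ with $\nu^{g_0}\ge z$. With probability $\Omega(1)$, generation $g_0$ has at least $z$ particles. Set $z_{g_0}=z$ and $z_{g+1}=\lceil\nu^{0.8}z_g\rceil$, and retain only $z_g$ particles in generation $g$. Then $z_R=\Theta(w^{0.72})$, and $O(z_g)$ nodes have been seen once generation $g$ is processed.

By Chebyshev's inequality, the ideal counts of generation $g$ sum to at least $(\nu-\eta)z_g$, except with probability $C/z_g$, where $C$ is independent of $z$. The expected number of collisions is $O(z_g^2/w)$. By Markov's inequality they destroy at most $\eta z_g$ children, except with probability $O(z_g/w)$. Outside these two events, at least $(\nu-2\eta)z_g\ge z_{g+1}$ children remain. For large $z$ and $w$, the failure probabilities over all $g<R$ sum to less than $1/2$.

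With probability $\Omega(1)$, we thus obtain simple open paths of $R$ blocks to $\Omega(w^{0.72})$ different bottom nodes. No privacy coin of a bottom node has been used. So with probability $q-o(1)$, the root and at least $w^{0.7}$ of these nodes are private. □

Wires have length $O(\log w)$, so all clean wires can be listed in time $w^{O(1)}$.

### 4.3 The Network

Fix a size parameter $k$ and put $w=k^{10}$. The network has one misinformation seed, two truth seeds $s_0,s_1$, and the following parts.

**Junctions.** There are $k^2$ junctions of each of two kinds. Every junction has three independent cables of its own.

- A *variable junction* is a binary out-tree with three leaves, all at depth two. Its root, the *variable node*, has two new in-neighbors. The $i$-th leaf and the root of the $i$-th cable point to a new *splice node*.
- A *clause junction* is a binary in-tree with three leaves, all at depth two. The leaves are the roots of its cables. The root of the in-tree is the *clause node*.

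Take a uniformly random perfect matching between the non-root bottom nodes of all variable cables and those of all clause cables. Each matched pair points to a new splice node.

**Entries.** A *switch* is a directed path on $\lceil C'\log k\rceil$ new nodes, for a large constant $C'$. The *entries* are the level-0 nodes of the cables and the in-neighbors of the variable nodes. Each seed is the root of a binary out-tree, its *backbone*. Each entry is fed, through its own binary in-tree, by three switches that leave the three backbones.

**Outlets.** Every bottom node, splice node and clause node points to its own *outlet*, which consists of two switches in series. A binary in-tree collects all outlets, and its root points to a node called the *hub*. A node of the misinformation backbone also points to the hub.

**Probabilities and followers.** Align the bottoms of all cables and the leaves of the variable junctions on one level. Then subdivide edges in the backbones and after the outlets so that all directed paths from the seeds to any given node have equal length. Merge parallel edges.

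Outside the backbones, give each node of in-degree one a new *dummy* in-neighbor, which has no incoming edges. Let $n_0$ be the number of nodes so far. Finally, attach to the hub a binary out-tree of $n_0^2$ *followers*. Set $p(u,v)=1/\mathrm{indeg}(v)$ and $p_T^v=1/2$.

The result is an acyclic $(a,b)$-network with $n=k^{O(1)}$ nodes, in which each node has at most one possible activation time. Backbones are always active, dummies are never active, and followers copy the hub. Every edge into any other node has probability strictly between 0 and 1. So a coloring that respects these three rules, with uncolored nodes inactive, has positive probability exactly when

> (∗) every colored non-seed node has an in-neighbor of the same color.

Call a junction *good* if its three cables are good and all nodes of its tree are private.

**Lemma 4.4.** *With probability $1-o(1)$ over the network and $H$:*

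1. *at least $k$ junctions of each kind are good;*
2. *every good variable cable and every good clause cable contain clean wires whose far ends are matched;*
3. *every switch contains a public node, and some follower is public.*

*Proof.* Junctions are good independently with probability $\Omega(1)$, which gives (1). The matching has $O(k^2w)$ pairs and is independent of the cables and their privacy coins. It joins no pair from two given sets of size $w^{0.7}$ with probability at most $\exp(-\Omega(w^{1.4}/(k^2w)))=e^{-\Omega(k^2)}$. A union bound gives (2). There are $k^{O(1)}$ switches, with an exponent independent of $C'$, so $q<1$ gives (3) for large $C'$. □

### 4.4 Encoding a Formula

Assume the conclusions of Lemma 4.4. Call a CNF formula *restricted* if every clause has at most three literals, all of the same sign, and every variable occurs at most three times. Let $\varphi$ be restricted, with at most $k$ variables and $k$ clauses, and with a distinguished clause $C^*=(z_0\vee z_1)$. Assign a different good junction to each variable and each clause.

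**Strands.** For each occurrence of a variable $z$ in a clause $C$, take an unused cable at each of their junctions, and two clean wires with matched ends. Together with the junction trees and two splice nodes, these form an open path from the variable node to the clause node, called a *strand*.

Count its first node as a source and its last node as a sink. Its sources and sinks then appear in the order
$$u_0,\ y_1,\ u_1,\ y_2,\ \dots,\ u_{t-1},\ y_t.$$
Each wire has $2rR-1$ interior sinks, so $t=4rR+1$ is odd. Give $y_t$ the *target color* $T$ if $C$ is positive and $M$ if $C$ is negative. Alternate the target colors along the strand, so that $y_1$ and $y_t$ have the same one.

**Feeds.** For every source, choose two directed paths that end in different incoming edges of it. One starts at the misinformation seed and the other at a truth seed. The truth feed starts at $s_1$ for the last source on the strand of $(z_1,C^*)$, and at $s_0$ for every other source.

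**Drains.** For every sink, choose a directed path to the end of the first switch of an outlet. A sink inside a cable descends to a bottom node and uses that node's outlet. Any other sink uses its own outlet. Extend the drain of the clause node of $C^*$ to the hub.

The wires are clean, and each cable carries at most one of them. So outside the backbones, feeds and drains meet each other and the strands only at their own source or sink. The *skeleton* is the subgraph formed by the strands, feeds, drains, backbones, the follower tree, and the edge from the misinformation backbone to the hub.

**The observation.** Define $\mathcal O_\varphi$ on the public nodes as follows.

- A node on a backbone or feed has the color of its seed.
- A sink, or a node on its drain, has the target color of that sink.
- A follower has color $T$.
- Every node outside the skeleton is inactive.

This covers all public nodes, since strand nodes other than sinks are private. The observation is computable in polynomial time.

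**Lemma 4.5.** *In a cascade valid for $\mathcal O_\varphi$, every live path from a seed to a skeleton node lies in the skeleton.*

*Proof.* A switch outside the skeleton contains an inactive public node, so no live path crosses it. Consider the first non-skeleton edge of a live path from a seed. There are three cases.

- The edge leaves a backbone or the end of a drain. It then enters an unused switch.
- The edge lies in the tree of a variable junction. The path can then continue only to an unused splice node and its unused outlet.
- The tail of the edge lies in a cable. The skeleton within this cable is connected and lies within distance $L$ of a clean wire. Directed paths in a cable have at most $L$ edges, so returning to the skeleton inside the cable would close a cycle within distance $2L$ of the wire. This is impossible. The path can therefore leave the cable only for an unused outlet, either directly or through an unused splice node.

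In each case, the path never returns to the skeleton. □

**Lemma 4.6.** *If $\varphi$ is satisfiable, then:*

1. *$\mathcal O_\varphi$ is feasible;*
2. *in every valid cascade, setting a variable true exactly when its node has color $T$ satisfies $\varphi$;*
3. *if $i\in\{0,1\}$ and $z_i$ is false in every satisfying assignment, then $\mu(s_i)\le\Delta\sqrt n$ and $\mu(s_{1-i})\ge\Delta n/4$.*

*Proof.* (1) Take a satisfying assignment. Color the nodes of true variables $T$ and those of false variables $M$. Color all sinks, feeds, drains, backbones and followers as in the definition of $\mathcal O_\varphi$, leaving the sources aside.

On the strand of a true literal, $u_0$ has the target color of $y_1$. Give each later source $u_j$ the target color of $y_{j+1}$. On the strand of a false literal, give each later source $u_j$ the target color of $y_j$.

Every remaining strand node copies its in-neighbor on the strand. Where strands merge inside a clause junction, prefer the target color of the clause. Leave all nodes outside the skeleton inactive. Since every clause has a true literal, this coloring satisfies (∗).

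(2) Every active node is reached from a seed by a live path of its own color. Apply this to a public node in the first switch of a drain. By Lemma 4.5, the path passes through the sink of that drain and through a source next to that sink on a strand. So every sink has a neighboring source of its target color.

For a clause node, take a strand on which $u_{t-1}$ has the target color of $y_t$. Then $u_{t-1}$ lacks the target color of $y_{t-1}$, so $u_{t-2}$ has it. Continuing in this way, $u_0$ has the target color of $y_1$, which equals that of $y_t$. The corresponding literal is true.

(3) Fix a valid cascade. By the argument for (2), the last source on the strand of $(z_i,C^*)$ does not have color $T$. Some follower is public, so the hub and all followers have color $T$.

By Lemma 4.5, a live $T$-path from a seed to a follower must use the truth feed of the last source on the strand of $(z_{1-i},C^*)$. Thus $M_\omega(v)=\{s_{1-i}\}$ for every follower $v$. In particular, $\mu(s_i)\le\Delta n_0\le\Delta\sqrt n$.

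Now condition on the states of all nodes. The hub has one in-neighbor of each color, and both edges have probability $1/2$. Its edge from the misinformation backbone is therefore live with probability
$$\frac{\frac12\cdot\frac12}{\frac12\cdot\frac12+\frac12}=\frac13.$$
When it is live, every follower lies in $R_\omega$. Hence $\mu(s_{1-i})\ge\Delta n_0^2/3\ge\Delta n/4$. □

### 4.5 Proof of Theorem 4.1

We first convert a 3-CNF formula $\Phi$ to restricted form. Replace a variable $X$ that has $h$ occurrences by variables $X_1,\dots,X_{2h}$. For $1\le j\le h$, add the clauses
$$(X_{2j-1}\vee X_{2j})\quad\text{and}\quad(\neg X_{2j}\vee\neg X_{2j+1}),$$
with cyclic indices. These clauses form a cycle of implications. It forces the odd copies to share one value, which represents $X$, and the even copies to take the opposite value. Replace the $j$-th occurrence by $X_{2j-1}$ if it is positive and by $X_{2j}$ if it is negative.

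Suppose that an algorithm tolerates rate $q$. Choose $k$ to be a large enough multiple of the size of $\Phi$, and draw the network and $H$. With probability at least $c-o(1)$, the conclusions of Lemma 4.4 hold and the algorithm handles every feasible observation. Assume this event, and assume that $\Phi$ is satisfiable.

For task 1, Lemma 4.6(2) turns a valid cascade into a satisfying assignment.

For tasks 2 and 3, fix the variables of $\Phi$ one at a time. To fix $X$, convert the current formula and take $z_1=X_1$ and $z_0=X_2$. Estimate both contributions, using medians of repeated runs to make the failure probability negligible. Set $X$ true if $s_1$ has the larger estimate and false otherwise, and add this decision as a unit clause.

If only one value of $X$ extends to a satisfying assignment, Lemma 4.6(3) shows that we choose it, for large $n$. If both values extend, either choice is safe. We therefore end with a satisfying assignment.

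We stop every call at its polynomial time bound and accept only after checking the assignment. Satisfiable formulas are accepted with constant probability, and unsatisfiable ones never are. Hence NP = RP. □

**Remark.** The lower bound survives if the platform also learns whether and when each private user posted, so that only colors are missing. In the proof of Lemma 4.6(1), the active nodes are exactly the skeleton, whichever assignment is used. The reduction can thus supply this information, and parts (2) and (3) are unaffected. With a single campaign, such an observation would be complete, so this hardness comes from the competition itself.

## 5 Related Work

Zhu et al. [3] allocate Shapley credit given the result of a single campaign, and Wang et al. [1] treat two competing campaigns. Shen et al. [4] study allocation before a single campaign runs and prove that exact computation is #P-hard.

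The closest hardness results concern inference from incomplete cascades. Xiao et al. [5] show that posterior infection probabilities are #P-hard to compute. Qiu et al. [6] show that the likelihood of an epidemic snapshot is NP-hard to approximate. Dagum and Luby [7] prove that approximate inference in general Bayesian networks is NP-hard, and our variable-by-variable reduction follows theirs. These results do not identify a tolerable rate of randomly missing records. On the algorithmic side, Khan et al. [8] apply message passing to two interacting cascades.

Bennett et al. [9] show that several NP-hard problems stay hard under random deletions. The best-known sharp threshold for sampling is that of the hard-core model [10, 11]. Ours concerns the amount of feedback, and the positive side holds for all edge probabilities.

Several of our tools are classical. Open paths are closely related to Pearl's active trails [12]. Algorithm 1 is a junction-tree computation [13] on a decomposition obtained by depth-first search [14]. Non-backtracking matrices are a standard way to bound percolation thresholds [15], and the implication cycle in Section 4.5 adapts Tovey's [16]. To our knowledge, the threshold $q_c$ and the matching bounds are new.

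## 6 Conclusion and Future Work

On $(a,b)$-networks, exact cascade sampling and additive contribution estimates extend to randomly missing users at every fixed rate below $q_c$. Unless NP = RP, they extend to no rational rate between $q_c$ and 1. We leave open the critical rate $q=q_c$ and the threshold for undirected networks. The exponent in our time bound also grows as $q$ approaches $q_c$.

Our hard observations are feasible but may be very unlikely. A method that tolerates higher rates must therefore restrict the network further or give up the guarantee for every observation. The threshold for observations drawn from the diffusion itself remains open.
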